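# The Regret of Maximize to Explore in Human-AI Collaboration: Counterexamples and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An AI agent that works with an unknown human has to learn the human's behavior while earning reward. Li [6] models this task as an episodic game in which the human follows a fixed policy from a hypothesis set $\mathcal H$, and the AI agent runs the Maximize to Explore (MEX) algorithm of [7]. The main theorem of that paper, [6, Theorem 6], asserts that the regret depends on the size of $\mathcal H$ only through its *type number*, the number of distinct optimal values among the hypotheses.

**That theorem is false as stated, so it cannot be proved at full strength.** In Section 5 we give a one-step game with a single type and a bounded generalized eluder coefficient in which every algorithm has linear regret. For MEX, the asserted bound fails even on one fixed game with three states.

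We prove a corrected theorem instead. It keeps the algorithm and the assumptions, and replaces the type number by the number $N$ of distinct transition kernels that the hypotheses induce at a single step. The proof consists of one expectation bound, Jensen's inequality, and Markov's inequality, and it imports no lemma. It recovers the bound asserted in [6] whenever $\log N$ is at most a constant multiple of the logarithmic factor in that bound. A matching example shows that, with the tuning of [6], the dependence on $N$ cannot be improved.

Section 6 refutes and corrects the companion result for infinite hypothesis sets, [6, Theorem 14].

## 2 Related Work

**MEX and its analysis:** Biasing maximum likelihood toward models of high value goes back to Kumar and Becker [5]. The generalized eluder coefficient is due to Zhong et al. [11]. The closest earlier result, with the simplest proof known to us, is the model-based case of Liu et al. [7, Theorem 4.4]. Its logarithmic factor is $\log(H|\mathcal H|/\delta)$. That argument, which [6] follows, first controls the likelihood simultaneously for all episodes, steps, and hypotheses, using a martingale exponential inequality and a union bound.

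We keep its comparison with the true hypothesis and its use of the eluder inequality. Our simplification is to remove the simultaneous concentration statement. The regret is controlled by a single average, so the mean of that average suffices. This also reduces the logarithmic factor to $\log(N/\delta)$.

**Likelihood bounds:** Relating the square root of a likelihood ratio to the Hellinger distance is classical, as is combining exponential moments with Jensen's inequality. See Zhang [10] and, for adaptively collected data, Agarwal et al. [1, Appendix E].

**Lower bounds:** Chen et al. [4, Appendix I.1] show that the size of the model class cannot in general be replaced by that of a policy or value class in bounds based on the decision-estimation coefficient. Our first counterexample has a similar message. It uses the property of random polynomials behind Shamir's secret sharing [8]. Our second traps the learner on an uninformative action, a mechanism familiar from adaptive control [3] and from greedy or insufficiently optimistic bandit algorithms [2][9].

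## 3 Prerequisite

### 3.1 Episodic Finite Horizon MDP

Player 1 (the AI agent) and player 2 (the human) play $K$ episodes of $H$ steps from a fixed initial state. The state space $S$ and action space $A$ are finite. Actions $a,b$ in state $s$ give reward $r(s,a,b)\in[0,1]$ and a next state drawn from $\mathbb P(\cdot\mid s,a,b)$. Our examples use separate action sets $A_1,A_2$. They fit this model by taking $A=A_1\times A_2$ and ignoring one coordinate of each player's action.

A policy maps a state and a step to a distribution on actions. Let $V(\mu,\pi)$ be the expected discounted return when the players use $\mu$ and $\pi$. An oracle $\psi$ returns a best response $\psi(\pi)$, and we write

$$V^*(\pi)=\max_\mu V(\mu,\pi)=V(\psi(\pi),\pi).$$

Player 2 uses a fixed unknown policy $\pi^*$. If player 1 uses $\mu^k$ in episode $k$, then

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V^*(\pi^*)-V(\mu^k,\pi^*)\big].$$

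This is the quantity analyzed in [6, Section 8.2].

### 3.2 Maximize to Explore Algorithm

A hypothesis $\pi$ induces kernels and losses

$$P_{h,\pi}(s'\mid s,a)=\sum_b\pi(b\mid s,h)\,\mathbb P(s'\mid s,a,b),\qquad L_h^{k-1}(\pi)=-\sum_{j<k}\log P_{h,\pi}(s^j_{h+1}\mid s^j_h,a^j_h),$$

where $-\log 0=+\infty$. Given $\eta>0$, MEX selects, with any tie-breaking rule,

$$\pi^k\in\operatorname*{argmax}_{\pi\in\mathcal H}\Big\{V^*(\pi)-\eta\sum_{h=1}^H L_h^{k-1}(\pi)\Big\},\qquad \mu^k=\psi(\pi^k).\tag{1}$$

The subsection of [6] reserved for the algorithm is unwritten. Rule (1) is the model-based rule of [7] and the one used in the proofs of [6].

Section 3.1 of [6] displays a different regret,

$$\mathrm{Reg}'(K)=\sum_{k=1}^K\big[V^*(\pi^*)-V^*(\pi^k)\big].$$

Both our corrected theorem and our counterexample for MEX cover this version too.

## 4 Classifying Agents by Values and by Kernels

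### 4.1 Type Number

**Definition 1.** *([6]) Two policies have the same type if $V^*(\pi)=V^*(\pi')$. They have the same strong type if*

$$V(\mu,\pi)=V(\mu,\pi')=V(\mu',\pi)=V(\mu',\pi')$$

*for all best responses $\mu$ to $\pi$ and $\mu'$ to $\pi'$. The type number $n^\psi(\mathcal H)$ is the largest size of a subset of $\mathcal H$ in which no two members have the same type. The strong type number $n_{\rm stype}(\mathcal H)$ is defined likewise.*

### 4.2 Kernel Number

The type of a policy determines the first term in (1). Its kernels determine the second.

**Definition 2.** *The kernel number of $\mathcal H$ is*

$$N=\max_{1\le h\le H}\big|\{P_{h,\pi}:\pi\in\mathcal H\}\big|.$$

We always have $N\le|\mathcal H|$, and the gap can be large. If the human may follow any of $m$ decision rules at each step, then $|\mathcal H|=m^H$ while $N\le m$.

## 5 Regret Analysis for Finite Hypothesis Set

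Throughout this section, $\mathcal H$ is finite and contains $\pi^*$.

### 5.1 Generalized Eluder Coefficient

As in [7], let $D_H(p\|q)=\frac12\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2=1-\sum_x\sqrt{p(x)q(x)}$. Define

$$\ell_h(\mu,\pi)=\mathbb E\,D_H\big(P_{h,\pi}(\cdot\mid s_h,a_h)\,\big\|\,P_{h,\pi^*}(\cdot\mid s_h,a_h)\big)\in[0,1],$$

where $(s_h,a_h)$ is generated by $(\mu,\pi^*)$.

**Assumption 3.** The number $d\ge0$ is such that, for all $\lambda>0$ and all $\pi^1,\dots,\pi^K\in\mathcal H$, with $\mu^k=\psi(\pi^k)$,

$$\sum_{k}\big[V^*(\pi^k)-V(\mu^k,\pi^*)\big]\le\frac\lambda2\sum_{k,h}\sum_{j<k}\ell_h(\mu^j,\pi^k)+\frac d{2\lambda}+(\sqrt d+1)\sqrt{HK}.\tag{2}$$

This is [6, Assumption 5] at accuracy $1/\sqrt{HK}$, the only value that its main theorem uses. We denote the least such $d$ by $d_{\rm GEC}$.

### 5.2 Main Theorem: Finite Hypothesis Set

We first record the assertion of [6]. Put

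$$\Lambda=\log\big(Hn^\psi(\mathcal H)/\delta\big),\qquad \eta_0=\sqrt{\frac{d_{\rm GEC}}{\Lambda HK}}.$$

**Claim 4.** *([6, Theorem 6], refuted below) With probability at least $1-\delta$, MEX with $\eta=\eta_0$ satisfies $\mathrm{Regret}(K)\lesssim\sqrt{d_{\rm GEC}\Lambda HK}$.*

The argument in [6] takes a union bound over hypotheses but counts only one per type. Policies of the same type can have different likelihoods, so this step is invalid. The following statement holds in its place.

**Theorem 5.** *Under Assumption 3, for every $\eta>0$ and $\delta\in(0,1)$, MEX satisfies, with probability at least $1-\delta$,*

$$\mathrm{Regret}(K)\le2\eta HK\log\frac N\delta+\frac d{8\eta}+(\sqrt d+1)\sqrt{HK}.\tag{3}$$

*The same bound holds for $\mathrm{Reg}'(K)$.*

**Proof.** See Appendix 7.2. □

**Corollary 6.** *Let $d,\beta>0$ and $\eta=\sqrt{d/(\beta HK)}$. Under Assumption 3, with probability at least $1-\delta$,*

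$$\mathrm{Regret}(K)\le\Big(\frac{2\log(N/\delta)}\beta+\frac18\Big)\sqrt{d\beta HK}+(\sqrt d+1)\sqrt{HK}.$$

**Proof.** Substitute $\eta$ into (3). □

The last term also arises in [6], where it is absorbed into $\lesssim$. This is legitimate when $d$ and $\beta$ are bounded below by positive constants. With the same convention, the choice $\beta=\log(N/\delta)$ gives

$$\mathrm{Regret}(K)\lesssim\sqrt{d_{\rm GEC}\cdot\log(N/\delta)\cdot HK}.$$

The choice $\beta=\Lambda$ gives Claim 4, with its own tuning, whenever $\log N=O(\Lambda)$. This covers the case $\delta\le1/N$. It also covers every hypothesis set in which policies of the same type induce the same kernels.

### 5.3 The Type Number Does Not Control the Regret

No change to the algorithm can rescue Claim 4.

**Theorem 7.** *For every $K\ge16$, there are a game with $H=1$ and a finite set $\mathcal H$ with the following properties.*

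1. *We have $n^\psi(\mathcal H)=1$, and $1/16\le d_{\rm GEC}\le8$ for every choice of $\pi^*\in\mathcal H$.*
2. *For every algorithm, some $\pi^*\in\mathcal H$ gives $\mathrm{Regret}(K)>K-1$ with probability at least $0.99$. This holds even if the algorithm knows the game and observes the rewards and the human's past actions.*

**Proof.** See Appendix 7.3. □

On these instances, Claim 4 would give regret $O(\sqrt{K\log(1/\delta)})$. The next result treats MEX itself.

**Theorem 8.** *Fix $\delta\in(0,1/2)$ and run MEX with $\eta=\eta_0$. Each statement below holds for instances with $H=1$, $n^\psi(\mathcal H)=n_{\rm stype}(\mathcal H)=3$, and $1/16\le d_{\rm GEC}\le8$.*

*(a) For all $K\ge16$ and $m\ge2$, there is an instance with $N=m+2$ on which, with probability at least $1/2$, both $\mathrm{Regret}(K)$ and $\mathrm{Reg}'(K)$ are at least*

$$\tfrac14\min\big\{K,\ \sqrt{K/\Lambda}\,\log m\big\}-1.$$

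*(b) There is one game with three states such that, for every $C>0$ and all sufficiently large $K$, some choice of $\mathcal H$ and $\pi^*$ makes both regrets at least $C\sqrt K$ with probability at least $1/2$.*

**Proof.** See Appendix 7.4. □

For fixed $\delta$, Corollary 6 and the trivial bound $K$ give regret $O(\min\{K,\sqrt K\log N\})$ on the instances in (a). The dependence on $N$ is therefore tight for the tuning $\eta_0$. Part (b) refutes Claim 4 even if its hidden constant may depend on the game. Both parts also rule out a repair through strong types or through $\mathrm{Reg}'$.

## 6 Regret Analysis for Infinite Hypothesis Set

Now let $\pi^*$ belong to an infinite set, and run MEX on a finite set $\mathcal H$ containing a policy within distance $\varepsilon$ of $\pi^*$. If $V^*$ is $L_V$-Lipschitz, [6, Theorem 14] asserts the bound of Claim 4 with an extra term $KL_V\varepsilon$.

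Theorem 7 refutes this as well. Form the infinite set by adding to $\mathcal H$ all policies that agree with $\pi^*$ at the initial state. Since $H=1$, these behave exactly like $\pi^*$. The function $V^*$ is a maximum of finitely many linear functions, hence Lipschitz. Since $\pi^*\in\mathcal H$, we may take $\varepsilon$ arbitrarily small.

The proof of Theorem 5 does extend when the approximation also controls likelihoods.

**Theorem 9.** *Let $\mathcal H$ be finite, not necessarily containing $\pi^*$, and let Assumption 3 hold. Suppose that some $\bar\pi\in\mathcal H$ and $\alpha,\rho\ge0$ satisfy*

$$V^*(\bar\pi)\ge V^*(\pi^*)-\alpha,\qquad P_{h,\pi^*}\le e^\rho P_{h,\bar\pi}\quad\text{entrywise for all }h.$$

*Then, with probability at least $1-\delta$, (3) holds with $K\alpha+\eta\rho HK^2/2$ added to its right side.*

**Proof.** We have $L_h^{k-1}(\bar\pi)\le L_h^{k-1}(\pi^*)+(k-1)\rho$. Comparing $\pi^k$ with $\bar\pi$ in (1) therefore gives inequality (5) of Appendix 7.2 with $\alpha+\eta H(k-1)\rho$ added to its right side. These additions sum to at most $K\alpha+\eta\rho HK^2/2$. No other step of that proof uses $\pi^*\in\mathcal H$. □

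Taking $\alpha=L_V\varepsilon$ gives the linear term of [6]. If $\rho\le1/K$ and $\delta\le1/2$, the other added term is smaller than the first term of (3).

**Remark 10.** Closeness in norm alone is insufficient, even when $|\mathcal H|=3$. Use the game and the policies $\pi^*,\pi_0$ of Appendix 7.4, with $m=8$ and $\Delta=1/4$. Let $\bar\pi$ be $\pi^*$ with the mass of outcome $8$ moved to outcome $1$, let $u$ be uniform on $\{0,\dots,8\}$, and set $\mathcal H=\{\pi_0,\bar\pi,u\}$.

In the $\ell_1$ norm we may take $L_V=1$ and $\varepsilon=1/8$, and Lemma 11 gives $1/16\le d_{\rm GEC}\le8$. The asserted bound is thus $K/8+O(\sqrt K)$. However, outcome $8$ occurs among $x_1,\dots,x_{16}$ with probability above $1/2$, and once it is observed only $u$ has finite loss. On this event the regret is at least $(K-16)/4$.

## 7 Appendix

### 7.1 A Lemma for the Counterexamples

The proof of Theorem 5 does not use this lemma.

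**Lemma 11.** *Let $H=1$ and $K\ge16$. Put $g(\pi)=V^*(\pi)-V(\psi(\pi),\pi^*)$ and $B=\{\pi\in\mathcal H:g(\pi)>0\}$. Suppose that $g(\pi)\ge1/2$ for some $\pi\in\mathcal H$, and that $\ell_1(\psi(\pi),\pi')\ge1/4$ for all $\pi,\pi'\in B$. Then $1/16\le d_{\rm GEC}\le8$.*

**Proof.** If a sequence has $t$ terms in $B$, the left side of (2) is at most $t$. For $d=8$, the right side is at least

$$\frac{\lambda t(t-1)}{16}+\frac4\lambda+1\ge\sqrt{t(t-1)}+1\ge t.$$

For the lower bound, repeat a hypothesis with $g\ge1/2$ in all $K$ positions, so the left side is at least $K/2$. If $d\le1/16$ and $\lambda=1/(2K)$, the right side is at most

$$\frac{K-1}8+\frac K{16}+\frac54\sqrt K<\frac K2.\qquad\square$$

### 7.2 Proof of Theorem 5

**Proof.** The losses of $\pi^*$ are almost surely finite, so we may define

$$Z_{k,h}(\pi)=\exp\Big(\tfrac12\big[L_h^{k-1}(\pi^*)-L_h^{k-1}(\pi)\big]+\sum_{j<k}\ell_h(\mu^j,\pi)\Big).$$

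Fix $\pi$ and $h$. We have $Z_{1,h}(\pi)=1$, and episode $k$ multiplies $Z_{k,h}(\pi)$ by

$$e^{\ell}\sqrt{\frac{P_{h,\pi}(s^k_{h+1}\mid s^k_h,a^k_h)}{P_{h,\pi^*}(s^k_{h+1}\mid s^k_h,a^k_h)}},\qquad\text{where }\ell=\ell_h(\mu^k,\pi).$$

Given the earlier episodes and $\mu^k$, the square root has mean $\mathbb E\sum_{s'}\sqrt{P_{h,\pi}P_{h,\pi^*}}=1-\ell$. Since $e^\ell(1-\ell)\le1$, induction gives $\mathbb EZ_{k,h}(\pi)\le1$.

Now $Z_{k,h}(\pi)$ depends on $\pi$ only through $P_{h,\pi}$. Bounding $Z_{k,h}(\pi^k)$ by the sum over the at most $N$ distinct kernels yields

$$\mathbb E\,Z_{k,h}(\pi^k)\le N.\tag{4}$$

Comparing $\pi^k$ with $\pi^*$ in (1) gives

$$V^*(\pi^*)-V^*(\pi^k)\le\eta\sum_h\big[L_h^{k-1}(\pi^*)-L_h^{k-1}(\pi^k)\big].\tag{5}$$

Sum (5) over $k$, add (2) with $\lambda=4\eta$, and use the concavity of the logarithm:

$$\mathrm{Regret}(K)-\frac d{8\eta}-(\sqrt d+1)\sqrt{HK}\ \le\ 2\eta\sum_{k,h}\log Z_{k,h}(\pi^k)\ \le\ 2\eta HK\log\Big(\frac1{HK}\sum_{k,h}Z_{k,h}(\pi^k)\Big).$$

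By (4) and Markov's inequality, the average on the right is at most $N/\delta$ with probability at least $1-\delta$. This proves (3). By (5) and $\ell_h\ge0$, the middle expression also bounds $\mathrm{Reg}'(K)$. □

### 7.3 Proof of Theorem 7

**Proof.** Choose a prime $q\ge100K^2$, and let $\mathcal F$ be the set of polynomials over $\mathbb F_q$ of degree less than $K$. Player 1 chooses $a\in\mathcal F$ and player 2 chooses $(x,y)\in\mathbb F_q^2$. The next state is $(x,y)$, and the reward is $\mathbf 1\{a(x)=y\}$. For $f\in\mathcal F$, the policy $\pi_f$ plays $(x,f(x))$ with $x$ uniform. Let $\mathcal H=\{\pi_f:f\in\mathcal F\}$.

**Type number and coefficient.** Distinct members of $\mathcal F$ agree on less than a fraction $K/q\le1/2$ of the field. Hence the best response to $\pi_f$ is $f$, its value is $1$, and $n^\psi(\mathcal H)=1$.

Suppose $\pi^*=\pi_f$ and $f'\ne f$. For every $\mu$, both $g(\pi_{f'})$ and $\ell_1(\mu,\pi_{f'})$ equal the fraction of points at which $f$ and $f'$ differ. This fraction is at least $1/2$, and $g(\pi_f)=0$, so Lemma 11 applies.

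**Regret.** Draw $f$ uniformly from $\mathcal F$. By interpolation, its values at any $K$ distinct points are independent and uniform. The learner's action in episode $k$ is a function of its own randomness and the pairs $(x_j,f(x_j))$ for $j<k$.

Condition on these and on $x_k$. If $x_k$ is new, then $f(x_k)$ is uniform and the expected reward is $1/q$. The probability that $x_k$ is not new is at most $(k-1)/q$. Thus the expected total reward is at most $K^2/q\le0.01$.

Some fixed $f$ therefore has $\mathbb E\sum_kV(\mu^k,\pi_f)\le0.01$. By Markov's inequality, this sum is less than $1$ with probability at least $0.99$. On that event, $\mathrm{Regret}(K)>K-1$. □

### 7.4 Proof of Theorem 8

**Proof.** The states are the initial state and $0,1,\dots,m$. Player 1 chooses *try* or *stay*, and player 2 chooses $(x,c)\in\{0,\dots,m\}\times\{0,1\}$. Trying leads to state $x$ with reward $\mathbf 1\{x=0\}$. Staying leaves the state unchanged and gives reward $c$.

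Fix $\Delta\in(0,1/4]$. Every hypothesis draws $c$ independently of $x$ with mean $1/2-\Delta$, and all hypotheses agree away from the initial state. We identify each one with its law of $x$. The set $\mathcal H$ consists of the first two policies below and a nonempty finite set of *pessimists*.

| Policy | Law of $x$ | Best response | $V^*$ |
|---|---|---|---|
| $\pi^*$ | $1/2$ on $0$, and $1/(2m)$ on each other outcome | try | $1/2$ |
| $\pi_0$ | point mass at $0$ | try | $1$ |
| pessimist $\pi$ | any law with $\pi(0)<1/2-\Delta$ | stay | $1/2-\Delta$ |

All pessimists have the same strong type, so $n^\psi(\mathcal H)=n_{\rm stype}(\mathcal H)=3$. Lemma 11 applies with $B=\{\pi_0\}$, because $g(\pi_0)=1/2$ and $\ell_1(\text{try},\pi_0)=1-1/\sqrt2>1/4$. In particular,

$$\eta_0\ge\frac1{4\sqrt{K\Lambda}},\qquad\Lambda=\log(3/\delta).$$

Let $x_1,x_2,\dots$ be independent with law $\pi^*$, and use $x_i$ as the outcome of the $i$-th try. Call $t$ a *trap* if some pessimist $\pi\in\mathcal H$ satisfies

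$$\sum_{i\le t}\log\frac{\pi(x_i)}{\pi^*(x_i)}>\frac\Delta{\eta_0}.$$

This forces $x_i\ne0$ for some $i\le t$. Hence, after $t$ tries, $\pi_0$ has infinite loss and $\pi$ strictly beats $\pi^*$ in (1). Staying changes no loss, so MEX never tries again.

Each stay contributes $\Delta$ to both regrets, and each try contributes at least $-1/2$. Therefore, if $t$ is a trap,

$$\min\{\mathrm{Regret}(K),\mathrm{Reg}'(K)\}\ge K\Delta-t.\tag{6}$$

**Part (a).** Let the pessimists be the point masses at $1,\dots,m$, so $N=m+2$. Set

$$\Delta=\tfrac14\min\big\{1,\ (\log m)/\sqrt{K\Lambda}\big\},$$

which gives $\Delta/\eta_0\le\log m$. With probability $1/2$ we have $x_1\ne0$. The point mass at $x_1$ then has log-likelihood ratio $\log(2m)$, so $t=1$ is a trap. Now apply (6).

**Part (b).** Take $m=1$ and $\Delta=2C/\sqrt K$, so that $\Delta/\eta_0\le M:=8C\sqrt\Lambda$. The game itself does not depend on $C$ or $K$.

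Let $\hat p_t$ be the fraction of zeros among the fair bits $x_1,\dots,x_t$. The law of the iterated logarithm states that, almost surely,

$$\limsup_{t\to\infty}\frac{t(1-2\hat p_t)}{\sqrt{2t\log\log t}}=1.$$

Hence there is $t_0$, depending only on $M$, such that with probability at least $1/2$ some $t\le t_0$ satisfies $\hat p_t<1/2$ and $2t(1/2-\hat p_t)^2>M$.

Take all laws for which $\pi(0)$ is a fraction in $[0,1/2)$ with denominator at most $t_0$. For large $K$ we have $\Delta<\min\{1/4,1/(2t_0)\}$, so these laws can serve as the pessimists. On the event above, the one with $\pi(0)=\hat p_t$ has log-likelihood ratio

$$t\,\mathrm{KL}(\hat p_t\,\|\,1/2)\ge2t(1/2-\hat p_t)^2>M,$$

by Pinsker's inequality for Bernoulli laws. Thus $t$ is a trap. By (6), both regrets are at least $2C\sqrt K-t_0$, which exceeds $C\sqrt K$ for large $K$. □
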